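# A Short Proof of Linear Variance Growth for Particle Smoothing in Changepoint Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online parameter estimation in changepoint models relies on sequential Monte Carlo (SMC) estimates of smoothed additive functionals. Yıldırım, Singh and Doucet bounded the asymptotic variance of these estimates at time $n$ by $\mathcal O(n)$ for finite duration models and by $\mathcal O(n\log^2 n)$ for infinite duration models. We give a short elementary proof in which the symmetry of a covariance replaces the analysis of the backward smoother. It yields the optimal order $\mathcal O(n)$ in both cases and dispenses with two hypotheses of the infinite duration result.

## 1 Introduction

Suppose that observations $y_1,y_2,\ldots$ fall into consecutive segments whose boundaries are hidden. Let $X_k$ record the age and type of the segment containing time $k$. Fitting such a model by the Expectation-Maximization (EM) algorithm requires posterior expectations of sums such as

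$$S_n=s_1(X_1)+\cdots+s_n(X_n).$$

Yıldırım et al. (2013) approximate these expectations online by SMC. Their main theoretical result, Proposition 1 of that paper, bounds the growth in $n$ of the asymptotic variance of the approximation.

For general state-space models, linear bounds are known when the transition density is bounded above and away from zero (Del Moral et al., 2009; Olsson and Westerborn, 2017). Jasra (2015) obtains a linear bound under drift conditions, still with a positive transition density, by estimating the forward and backward smoothers separately. Changepoint models are not covered by these results. Most entries of their transition matrices vanish, and a segment of age $d$ determines the preceding $d-1$ states, so the backward smoother need not forget uniformly.

Yıldırım et al. (2013) overcome this by proving an approximate form of backward forgetting on the states of bounded age. They control the other states through a tail assumption on the filters and choose an age cutoff of order $\log n$. Theirs is the only earlier proof for infinite duration models that we know.

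Our contribution is a proof that never examines the backward smoother. The asymptotic variance involves $\mathbb E[s_k(X_k)\mid X_i]$ only in mean square, and

$$\operatorname{Var}\big(\mathbb E[s_k(X_k)\mid X_i]\big)=\operatorname{Cov}\big(s_k(X_k),\,\mathbb E[s_k(X_k)\mid X_i]\big).$$

The right side is the covariance of a bounded function of $X_k$ and a bounded function of $X_i$. Forward forgetting makes it small whichever of the two times comes first. No backward minorization, tail estimate or cutoff is needed, and the logarithms disappear.

The underlying principle is classical: a one-sided uniform mixing bound controls correlations, which have no direction in time. See Bradley (2005) for the comparison of $\phi$-mixing with $\rho$-mixing, and Sethuraman and Varadhan (2005, Lemma 5.1 of the arXiv version) for Markov kernels. We need only a weak version, proved here in a few lines. Our bound on the smoothing weights reuses the telescoping idea of Yıldırım et al. (2013, Lemma 3). Like them, we obtain forward forgetting for finite duration models by Doeblin's minorization argument. Both steps are proved in full.

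Sections 2 and 3 define the model and its particle approximation. Section 4 states the results and Section 5 discusses their scope. The proofs are in the Appendix, where Section A.1 contains the entire proof of the variance bound.

## 2 The changepoint model

We use the model of Yıldırım et al. (2013), with the parameter and the observations held fixed. The hidden Markov chain $X_k=(d_k,m_k)$ takes values in $\mathcal X=\{1,2,\ldots\}\times\{1,\ldots,R\}$. Its initial law $\mu$ is carried by $\{1\}\times\{1,\ldots,R\}$, and its possible transitions are

$$M\big((d,m),(d+1,m)\big)=1-\lambda_m(d),\qquad M\big((d,m),(1,m')\big)=\lambda_m(d)P(m,m'),$$

where $\lambda_m(d)\in[0,1]$ and $P$ is a stochastic matrix. The support $\mathcal X_k$ of $X_k$ is finite, since $d_k\le k$.

Given this chain, a second latent variable $Z_k$ is drawn from $\pi_{m_k}$ if $d_k=1$ and from $f_{m_k}(\cdot\mid Z_{k-1})$ otherwise. The observation $Y_k$ is then drawn from the density $g_{m_k}(\cdot\mid Z_k)$. Integrating out the variables $Z_k$ gives the potentials

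$$G_k(x_k)=p(y_k\mid x_k,y_{1:k-1})=p(y_k\mid x_{1:l},y_{1:k-1}),\qquad l\ge k,$$

which we assume to be positive and finite. The law $\mathbb P_t$ of the whole chain given $y_{1:t}$, $t\geq 0$, is therefore specified by

$$\mathbb E_t[F]=\frac{\mathbb E\big[F\prod_{k=1}^tG_k(X_k)\big]}{\mathbb E\big[\prod_{k=1}^tG_k(X_k)\big]}.\tag{1}$$

The weight in (1) is a product of positive functions of single states. Hence, under $\mathbb P_t$, the chain is still Markov, $X_k$ still has support $\mathcal X_k$, and the transitions from time $t$ onwards are given by $M$.

## 3 SMC approximation of the smoothing distribution

Let $\mathbb Q_n$ and $\eta_n$ be the laws of $X_{1:n}$ and $X_n$ under $\mathbb P_{n-1}$. Writing $\nu(\varphi)=\sum_x\nu(x)\varphi(x)$, we have $\eta_1=\mu$ and $\eta_k=\Phi_k(\eta_{k-1})$, where

$$\Phi_k(\nu)(x')=\frac{\sum_x\nu(x)G_{k-1}(x)M(x,x')}{\nu(G_{k-1})}.$$

The particle filter $\eta_k^N$ is the empirical measure of $N$ conditionally independent draws from $\nu_k^N$, where $\nu_1^N=\mu$ and $\nu_k^N=\Phi_k(\eta_{k-1}^N)$. The backward particle approximation of $\mathbb Q_n$ is

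$$\mathbb Q_n^N(x_{1:n})=\eta_n^N(x_n)\prod_{k=2}^n\frac{\eta_{k-1}^N(x_{k-1})G_{k-1}(x_{k-1})M(x_{k-1},x_k)}{\eta_{k-1}^N(G_{k-1})\,\nu_k^N(x_k)}\tag{2}$$

on paths with $\eta_k^N(x_k)>0$ for every $k$, and zero on all other paths.

## 4 Theoretical results

For a bounded function $s$, put $\operatorname{osc}(s)=\sup s-\inf s$. For a random variable, the supremum and infimum run over the values taken with positive probability. A function defined only on $\mathcal X_k$ is extended to $\mathcal X$ without enlarging its range.

For $1\le i\le n$, $x\in\mathcal X_i$ and a function $F$ of $x_{1:n}$, define

$$G_{i,n}(x)=\frac{\mathbb P_{n-1}(X_i=x)}{\eta_i(x)}=\frac{p(y_{i:n-1}\mid X_i=x,y_{1:i-1})}{p(y_{i:n-1}\mid y_{1:i-1})},\qquad D_{i,n}(F)(x)=\mathbb E_{n-1}[F\mid X_i=x].$$

The quantity to be bounded is

$$\sigma_n^2(F)=\sum_{i=1}^n\eta_i\Big(\big[G_{i,n}\,D_{i,n}(F-\mathbb Q_n(F))\big]^2\Big).\tag{3}$$

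This is expression (18) of Yıldırım et al. (2013). Its meaning comes from the central limit theorem of Del Moral et al. (2010).

**Theorem 1.** *For every $n$ and every bounded $F$, the error $\sqrt N(\mathbb Q_n^N-\mathbb Q_n)(F)$ converges in law to $\mathcal N(0,\sigma_n^2(F))$ as $N\to\infty$.*

Theorem 1 plays no part in bounding (3). Since Del Moral et al. (2010) work with strictly positive transition densities, we include a proof for the present model in Appendix A.2.

The model has *finite duration* if, for each $m$, there is a least $\bar d_m$ such that $\lambda_m(d)=1$ for all $d\ge\bar d_m$. The chain then stays in the finite set $\mathcal X_f=\{(d,m):d\le\bar d_m\}$, and irreducibility and aperiodicity refer to this set. The model has *infinite duration* if some $m$ has $\lambda_m(d)<1$ for every $d$.

The forward smoother *forgets at a geometric rate* if there are an integer $L\ge1$ and $r\in(0,1)$ such that, for all bounded $s$,

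$$\operatorname{osc}\big(\mathbb E_t[s(X_l)\mid X_k]\big)\le r^{\lfloor(l-k)/L\rfloor}\operatorname{osc}(s),\qquad k+L\le l\le t.\tag{4}$$

This is condition (19) of Yıldırım et al. (2013), with $r$ any number in $(0,1)$ that is at least their $1-c(L)^{-2}$.

**Proposition 1.** *Let $S_n(x_{1:n})=\sum_{k=1}^ns_k(x_k)$ with $\operatorname{osc}(s_k)\le1$, and suppose that $c^{-1}\le G_k\le c$ for all $k$ and some finite $c$. Then $\sigma_n^2(S_n)\le Cn$ for all $n$ in each of the following cases.*

- *The model has finite duration and is irreducible and aperiodic.*
- *The model has infinite duration and satisfies (4).*

*Condition (4) is automatic in the first case, and $C$ depends only on $c$, $L$ and $r$. The same bound holds if the summands with $k\ge2$ have the form $s_k(x_{k-1},x_k)$.*

This contains Proposition 1 of Yıldırım et al. (2013). In the second case, their bound is $\mathcal O(n\log^2n)$ and requires two further conditions, listed in their (22): geometric tails for the filters, and a uniform likelihood ratio bound on states of bounded age.

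The proof also gives a linear bound for their Example 2, where the potentials need not be bounded uniformly in time.

**Example 1.** *Let $R=1$ and $\lambda_1(d)=\lambda\in(0,1)$. Suppose that $g>0$ and that $\pi$ and $f(\cdot\mid z)$ are densities with values in $[b^{-1/2},b^{1/2}]$. Then, for $S_n$ as above,*

$$\sigma_n^2(S_n)\le 4b^3\lambda^{-2}n.$$

*If $g(y\mid z)$ does not depend on $z$ and $S_n$ counts the changepoints, then $\sigma_n^2(S_n)\ge\lambda(1-\lambda)(n-1)$. Thus the order $n$ cannot be improved.*

## 5 Discussion

The last case of Example 1 shows why it helps to work in mean square. For $2\le i\le n$, the values of $D_{i,n}(S_n)$ at ages $1$ and $i$ differ by $1+\lambda(i-2)$. Its oscillation is therefore unbounded in $i$, and a proof based on oscillations has to treat old segments separately. Its variance stays bounded, because a variance already weights each age by its probability.

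As in Yıldırım et al. (2013), the result concerns a fixed parameter and the limit $N\to\infty$. We make no claim about finite $N$ or about convergence of the online EM iterates.

## A Appendix

### A.1 Proof of Proposition 1

We use (4) in the following form, with $K=1/r$ and $\rho=r^{1/L}$:

$$\operatorname{osc}\big(\mathbb E_t[s(X_l)\mid X_k]\big)\le K\rho^{\,l-k}\operatorname{osc}(s),\qquad 1\le k\le l\le t+1.\tag{5}$$

To obtain it, note that (4) is trivially true for $0\le l-k<L$. If $k<l=t+1$, conditioning on $X_{1:t}$ replaces $s(X_{t+1})$ by $(Ms)(X_t)$, and $\operatorname{osc}(Ms)\le\operatorname{osc}(s)$. At most one step is lost, and $\lfloor(l-k-1)/L\rfloor\ge(l-k)/L-1$ gives (5).

The first lemma treats past and future summands together.

**Lemma 1.** *Assume (5). If $\operatorname{osc}(s)\le1$ and $1\le i,k\le n$, then under $\mathbb P_{n-1}$*

$$\operatorname{Var}\big(\mathbb E_{n-1}[s(X_k)\mid X_i]\big)\le\tfrac14K\rho^{|k-i|}.$$

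*Proof.* A standard deviation is at most half the oscillation. So if $j\le l\le n$ and $\varphi,\psi$ have oscillation at most one, the Cauchy–Schwarz inequality and (5) give

$$\operatorname{Cov}\big(\varphi(X_j),\psi(X_l)\big)=\operatorname{Cov}\big(\varphi(X_j),\mathbb E_{n-1}[\psi(X_l)\mid X_j]\big)\le\tfrac14K\rho^{\,l-j}.$$

Put $u(X_i)=\mathbb E_{n-1}[s(X_k)\mid X_i]$. Then $\operatorname{osc}(u)\le1$ and $\operatorname{Var}(u(X_i))=\operatorname{Cov}(s(X_k),u(X_i))$. Apply the display with $j=\min(i,k)$ and $l=\max(i,k)$. □

The second lemma bounds the weights in (3).

**Lemma 2.** *Assume (5) and $c^{-1}\le G_k\le c$ for all $k$. Then $G_{i,n}\le B:=\exp\big(c^2K/(1-\rho)\big)$ for all $i\le n$.*

*Proof.* For $j\ge i$ and $x\in\mathcal X_i$, (1) gives

$$\frac{\mathbb P_j(X_i=x)}{\mathbb P_{j-1}(X_i=x)}=\frac{\mathbb E_{j-1}[G_j(X_j)\mid X_i=x]}{\mathbb E_{j-1}[G_j(X_j)]}.$$

The denominator on the right is at least $c^{-1}$. It is an average of the numerator over $x$, so by (5) the two differ by at most $cK\rho^{\,j-i}$. The ratio is therefore at most $1+c^2K\rho^{\,j-i}\le\exp(c^2K\rho^{\,j-i})$. Multiply over $j=i,\ldots,n-1$. □

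*Proof* ***(Proposition 1).*** Suppose first that (4) holds. Since $\eta_i(x)G_{i,n}(x)=\mathbb P_{n-1}(X_i=x)$, one factor $G_{i,n}$ in (3) is a change of measure. Lemma 2 bounds the other. Minkowski's inequality and Lemma 1 then give, with variances taken under $\mathbb P_{n-1}$,

$$\sigma_n^2(S_n)\le B\sum_{i=1}^n\operatorname{Var}\big(\mathbb E_{n-1}[S_n\mid X_i]\big)\le\frac{BK}{4}\sum_{i=1}^n\Big(\sum_{k=1}^n\rho^{|k-i|/2}\Big)^2\le\frac{BK}{(1-\sqrt\rho)^2}\,n.\tag{6}$$

The last step holds because, for each $i$, every lag $|k-i|$ occurs at most twice. This settles the infinite duration case.

For a finite duration model it suffices to verify (4). A finite irreducible aperiodic stochastic matrix has a positive power, so there are $L$ and $\varepsilon\in(0,1)$ with $M^L(x,x')\ge\varepsilon$ on $\mathcal X_f\times\mathcal X_f$. For $k+L\le t$ and $x\in\mathcal X_k$, (1) shows that $\mathbb P_t(X_{k+L}=x'\mid X_k=x)$ is proportional, as a function of $x'\in\mathcal X_f$, to $a(x,x')h(x')$, where

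$$a(x,x')=\mathbb E\Big[\mathbf 1\{X_{k+L}=x'\}\prod_{j=k+1}^{k+L}G_j(X_j)\,\Big|\,X_k=x\Big],\qquad h(x')=\mathbb E\Big[\prod_{j=k+L+1}^{t}G_j(X_j)\,\Big|\,X_{k+L}=x'\Big].$$

As $\varepsilon c^{-L}\le a\le c^L$, we obtain

$$\mathbb P_t(X_{k+L}=x'\mid X_k=x)\ge\varepsilon c^{-2L}\,\frac{h(x')}{\sum_{w\in\mathcal X_f}h(w)}.$$

The rows of this kernel share a component of mass $\varepsilon c^{-2L}$, so it contracts oscillations by the factor $r=1-\varepsilon c^{-2L}$. Iterating over blocks of length $L$ gives (4).

Finally, consider summands $s_k(X_{k-1},X_k)$. Fix $i$, and let $k'=k$ if $k\le i$ and $k'=k-1$ if $k>i$. By the Markov property, replacing $s_k$ by $\mathbb E_{n-1}[s_k\mid X_{k'}]$ does not change its conditional expectation given $X_i$. The replacement has oscillation at most one, and every lag $|k'-i|$ still occurs at most twice. Thus (6) holds with $k'$ in place of $k$ in the exponent. □

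#### A.1.1 Verification of Example 1

Inequality (6) uses only (5) and a bound $G_{i,n}\le B$. We check these directly, as in Yıldırım et al. (2013, Appendix A.3.1), identifying $X_k$ with $d_k$.

For $k\le t+1$ put $\beta(x)=p(y_{k:t}\mid X_k=x,y_{1:k-1})$, with $\beta=1$ if $k=t+1$. Given $X_k$ and $y_{1:k-1}$, the density of $Z_k$ is either $\pi$ or a mixture of the densities $f(\cdot\mid z)$, so it lies in $[b^{-1/2},b^{1/2}]$. Since $\lambda$ is constant, the law of $Y_{k:t}$ given $(X_k,Z_k,y_{1:k-1})$ depends only on $Z_k$. Hence $\beta(x)\le b\,\beta(x')$ for all $x,x'\in\mathcal X_k$. It follows that $G_{i,n}\le b$ and that

$$\mathbb P_t(X_k=1\mid X_{k-1}=x)=\frac{\lambda\beta(1)}{\lambda\beta(1)+(1-\lambda)\beta(x+1)}\ge\frac\lambda b.$$

So (5) holds with $K=1$ and $\rho=1-\lambda/b$. The upper bound follows from (6) and $1-\sqrt\rho\ge(1-\rho)/2$.

If $g(y\mid z)$ does not depend on $z$, then $G_{i,n}=1$ and the indicators $I_k=\mathbf 1\{X_k=1\}$, $k\ge2$, are independent Bernoulli$(\lambda)$ variables under every $\mathbb P_t$. Since $I_i$ is a function of $X_i$, for $2\le i\le n$ we have

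$$\operatorname{Var}\big(\mathbb E[S_n\mid X_i]\big)\ge\operatorname{Var}\big(\mathbb E[S_n\mid I_i]\big)=\lambda(1-\lambda).$$

Summing over $i$ gives the lower bound. □

### A.2 Proof of Theorem 1

Fix $n$ and let $\xi_k^N=\sqrt N(\eta_k^N-\nu_k^N)$, a signed measure on the finite set $\mathcal X_k$. Each of its coordinates has second moment at most one. By induction on $k$ and continuity of $\Phi_k$, both $\nu_k^N$ and $\eta_k^N$ converge in probability to $\eta_k$.

We recall the standard argument for the Gaussian limit of these sampling errors (see Del Moral, 2004, Chapter 9). Fix functions $\varphi_k$ on $\mathcal X_k$. Given the particles before time $k$, the characteristic function of $\xi_k^N(\varphi_k)$ at $v\in\mathbb R$ is

$$\Big(1-\frac{v^2}{2N}\operatorname{Var}_{\nu_k^N}(\varphi_k)+\mathcal O(N^{-3/2})\Big)^N,$$

with a deterministic bound on the remainder. It converges to $\exp(-v^2\operatorname{Var}_{\eta_k}(\varphi_k)/2)$ in probability, and also in $L^1$ because its modulus is at most one. Conditioning successively for $k=n,\ldots,1$ gives

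$$\sum_{k=1}^n\xi_k^N(\varphi_k)\ \Longrightarrow\ \mathcal N\Big(0,\sum_{k=1}^n\operatorname{Var}_{\eta_k}(\varphi_k)\Big).\tag{7}$$

With probability tending to one, $\nu_k^N>0$ on $\mathcal X_k$ for all $k\le n$. On this event, (2) reads $\mathbb Q_n^N(F)=\mathbb Q_n(WF)/\mathbb Q_n(W)$, where

$$W(x_{1:n})=\prod_{k=1}^n\frac{\eta_k^N(x_k)}{\nu_k^N(x_k)}=1+\frac1{\sqrt N}\sum_{k=1}^n\frac{\xi_k^N(x_k)}{\eta_k(x_k)}+o_P(N^{-1/2}),$$

uniformly over the finitely many paths. Put $\bar F=F-\mathbb Q_n(F)$. Since $\mathbb Q_n(\bar F)=0$ and $\mathbb Q_n(W)\to1$ in probability,

$$\sqrt N(\mathbb Q_n^N-\mathbb Q_n)(F)=\frac{\sqrt N\,\mathbb Q_n(W\bar F)}{\mathbb Q_n(W)}=\sum_{k=1}^n\xi_k^N\big(G_{k,n}D_{k,n}(\bar F)\big)+o_P(1).$$

Apply (7) with $\varphi_k=G_{k,n}D_{k,n}(\bar F)$. Because $\eta_k(\varphi_k)=\mathbb Q_n(\bar F)=0$, the limiting variance is (3). □
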